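\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\title{Learning Matchings with Perturbed Leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how well one can learn a perfect matching between two sets of $n$ items by adding noise to past losses and solving one assignment problem per round. Over $T$ rounds, the best known regret bound for this method, Follow the Perturbed Leader, is $O(n^{3/2}\sqrt{T\log n})$, while algorithms based on matrix scaling achieve $O(n\sqrt{T\log n})$. We show that the correct exponent for perturbed leaders is $5/4$. Building on a recent privacy analysis of Gumbel matching, we derive an exact relative-entropy identity for linear programs with Gumbel-perturbed objectives, which gives regret at most $2n^{5/4}\sqrt{T\log n}$. Conversely, for $T\ge n^{5/2}$, every perturbation chosen independently of the losses has regret $\Omega(n^{5/4}\sqrt T)$, even if it is correlated across entries, heavy-tailed, and varying in time. For general families of $m$-element sets, we prove a lower bound of $\Omega(m^{3/2}\sqrt T)$ in dimension polynomial in $m$. The known $\sqrt m$ gap between perturbed leaders and optimal algorithms is therefore unavoidable, up to a factor $\sqrt{\log m}$.
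\end{abstract}

\section{Introduction}

Many assignment and ranking decisions are made repeatedly, before their costs are known. A learner selects a matching, observes a loss on every edge, and aims to do nearly as well as the best fixed matching. Follow the Perturbed Leader \cite{hannan,kv} is a classical approach: add noise to the cumulative losses and play the minimizer. Each round requires one call to an offline solver.

This simplicity has come with weaker guarantees. For $n\times n$ matchings, the PermELearn algorithm of Helmbold and Warmuth \cite{hw} has regret $O(n\sqrt{T\log n})$, but it must rescale and decompose a doubly stochastic matrix in each round. To our knowledge, the best bound for a perturbed leader is $O(n^{3/2}\sqrt{T\log n})$ \cite{nb,ch}. The same gap appears when actions are $m$-element subsets of $d$ coordinates. Component Hedge achieves $O(m\sqrt{T\log(ed/m)})$ \cite{kwk}, the perturbed-leader bound of Neu and Bart\'ok \cite{nb} is larger by $\sqrt m$, and they leave open whether this factor can be removed.

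In this work, we determine the best regret attainable by any choice of perturbation law, up to the square root of a logarithm. We do so both for matchings and for worst-case action sets.

Earlier lower bounds leave two issues unresolved. First, they restrict the algorithm. Audibert, Bubeck, and Lugosi \cite{abl} treat exponential weights over actions, and Cohen and Hazan \cite{ch} treat independent log-concave perturbations. Neither excludes correlated noise designed for the action set. Second, both use specially constructed action sets, so they do not identify the rate for matchings.

Our starting point is the privacy analysis of Gumbel matching by Hu, Nguyen, and Rahimian \cite{hnr}. They condition on the noise outside one row and observe that the entire matching then depends on a single Gumbel-max choice. Changing all $n$ entries of a row therefore costs no more privacy than changing one. A round of online learning changes every row, and applying their bound row by row recovers the exponent $3/2$.

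We extend their observation to all rows at once by recording the optimal dual prices along with the matching. The likelihood of this larger output factors over the $n^2$ entries. Conditioning on the noise outside one entry shows that each entry contributes in proportion to its probability of lying in the optimal basis, and these probabilities sum to $2n-1$.

The results are as follows.
\begin{itemize}
\item We prove an exact relative-entropy identity for Gumbel perturbations of a bounded linear program in standard form. The resulting stability bound depends on the number of equations, regardless of the number of variables.
\item We show that Gumbel matching has regret at most $2n^{5/4}\sqrt{T\log n}$.
\item We show that every perturbed leader for matchings has regret $\Omega(n^{5/4}\sqrt T)$ when $T\ge n^{5/2}$. No perturbation law attains the regret of PermELearn.
\item We construct families of $m$-element sets on $O(m^5)$ coordinates for which every perturbed leader has regret $\Omega(m^{3/2}\sqrt T)$ when $T\ge m^3$.
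\end{itemize}

Appendix~\ref{app:related} discusses earlier work on online learning, private selection, and random linear programs.

\section{Problem Setup and Preliminaries}

\paragraph{Regret.}
Let $\F\subseteq\{0,1\}^d$ be a set of actions, each with exactly $m$ ones. For matchings, $\F$ consists of the $n\times n$ permutation matrices, so $d=n^2$ and $m=n$. Losses $\ell_1,\ldots,\ell_T\in[0,1]^d$ are fixed in advance. In round $t$, the learner plays $x_t\in\F$ and then observes $\ell_t$. With $L_t=\sum_{s\le t}\ell_s$, its worst-case expected regret is
\[
 \Reg_T=\sup_{\ell_1,\ldots,\ell_T}
 \left(\E\sum_{t=1}^T\ip{\ell_t}{x_t}-\min_{x\in\F}\ip{L_T}{x}\right).
\]

\paragraph{Perturbed leaders.}
For $c,z\in\R^d$, let $x(c;z)$ minimize $\ip{c-z}{x}$ over $\F$, with ties broken by a fixed order. A \emph{perturbed leader} plays
\[
 x_t=x(L_{t-1};Z_t),
\]
where the joint law of $Z_1,\ldots,Z_T\in\R^d$ may depend on $\F$ and $T$, but not on the losses. We make no assumption of independence, symmetry, or finite moments. Some restriction on dependence on the losses is necessary, since otherwise a perturbation could imitate any algorithm.

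\paragraph{Gumbel matching.}
Let $G$ have independent entries with $\Pr[G_e\le t]=\exp(-e^{-t})$. For scores $\theta\in\R^{n\times n}$, Gumbel matching \cite{mena} returns
\[
 X_\theta=\argmax_{x\in\F}\ip{\theta+G}{x}.
\]
The online version with rate $\eta>0$ takes $Z_t=G/\eta$, so that $x_t=X_{-\eta L_{t-1}}$. Redrawing $G$ in each round does not change the expected regret.

\subsection{Changing One Row at a Time}

The proof of Theorem~8 in \cite{hnr} shows the following. If $h$ is supported on one row and its entries in that row lie in an interval of length $\eta$, then
\[
 \Pr[X_\theta=x]\le e^{\eta}\Pr[X_{\theta+h}=x]
 \qquad\text{for all }\theta\text{ and }x.
\]
Applying this to each row bounds the total variation distance between consecutive actions by $n\eta$. The standard argument in Appendix~\ref{app:upper} then gives
\[
 \Reg_T\le\frac{n\log n}{\eta}+\eta n^2T,
\]
whose minimum is $2n^{3/2}\sqrt{T\log n}$. If the rows chose their columns independently, relative entropies would add and the distance would be $O(\eta\sqrt n)$. We next show that this smaller bound survives the matching constraints.

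\section{Guarantees for Gumbel Perturbations}

\subsection{A Relative-Entropy Identity}

Let $P=\{x\in\R^d:x\ge0,\ Ax=b\}$ be nonempty and bounded, where $A$ has $r$ linearly independent rows. Let $X_\theta$ be the almost surely unique maximizer of $\ip{\theta+G}{x}$ over $P$. A \emph{basis} is a set of $r$ coordinates whose columns in $A$ are linearly independent.

\begin{theorem}\label{thm:identity}
There is a rule, independent of $\theta$, that selects an optimal basis $B$ from the weights $a=\theta+G$ and has the following property. If $\nu_\theta$ is the law of $(B,(a_e)_{e\in B})$, then for all $\theta,h\in\R^d$,
\begin{equation}\label{eq:identity}
 \KL(\nu_\theta\,\|\,\nu_{\theta+h})
 =\sum_{e=1}^d\Pr\nolimits_\theta[e\in B]\,\bigl(\exp(h_e)-1-h_e\bigr).
\end{equation}
In particular, for $h\in[-\eta,0]^d$,
\begin{equation}\label{eq:tv}
 \TV(X_\theta,X_{\theta+h})\le\frac{\eta\sqrt r}{2}.
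\end{equation}
\end{theorem}

Appendix~\ref{app:identity} contains the proof. The basis is used only in the analysis.

\subsection{Regret of Gumbel Matching}

Permutation matrices are the vertices of the polytope of doubly stochastic matrices, for which $r=2n-1$. Thus \eqref{eq:tv} improves the row-by-row bound by a factor of order $\sqrt n$.

\begin{theorem}\label{thm:upper}
For every $n\ge2$ and $T\ge1$, Gumbel matching with $\eta=n^{-1/4}\sqrt{(\log n)/T}$ satisfies
\[
 \Reg_T\le2n^{5/4}\sqrt{T\log n}.
\]
\end{theorem}

See Appendix~\ref{app:upper} for the calculation.

\section{A Regret Lower Bound}

Theorem~\ref{thm:upper} still exceeds the regret of PermELearn by $n^{1/4}$. No other perturbation removes this power of $n$.

\begin{theorem}\label{thm:lower}
There are absolute constants $\rho>0$ and $n_0$ such that, for all $n\ge n_0$ and $T\ge n^{5/2}$, every perturbed leader for $n\times n$ matchings satisfies
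\[
 \Reg_T\ge\rho\,n^{5/4}\sqrt T.
\]
\end{theorem}

For intuition, consider independent noise of scale $\sigma$. Large noise delays learning a fixed good matching, at a cost of about $n\sigma$. To exploit small noise, an adversary makes all edges expensive except those of one long alternating cycle. The noise separates its two matchings by about $\sigma\sqrt n$, while one round can move their loss difference by $n$. Oscillating losses then cost about $Tn^{3/2}/\sigma$. Balancing the two costs gives the exponent $5/4$, as in \cite{ch}.

Correlated noise defeats this construction. Multiplying the noise in one random row by $n$ changes the first cost by only a constant factor, but separates the two matchings by about $\sigma n$. We therefore replace the cycle by a randomly labeled ring of complete bipartite graphs of constant size. Its matchings are classified by an integer flux around the ring. At both middle values of the flux, a few vertices with very large noise can receive the same partners. The effect of one vertex on the difference between these two classes is then large only if there are \emph{two disjoint} large fluctuations nearby. This squares the relevant tail probability, and turns a first-moment bound on the noise into the variance bound we need.

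Appendices~\ref{app:tests}--\ref{app:lower} give the full argument.

\section{Extensions}

\paragraph{Polytopes with Few Equations.}
The upper bound applies whenever the convex hull of the actions has a standard-form description of small rank.

\begin{proposition}\label{prop:rank}
If $\operatorname{conv}\F=\{x\ge0:Ax=b\}$ and $A$ has rank $r$, then independent Gumbel perturbations with a suitable rate satisfy
\[
 \Reg_T\le m\,r^{1/4}\sqrt{2T\log(ed/m)}.
\]
\end{proposition}

For example, source-to-sink paths of length $m$ in a layered directed graph with $N$ vertices have $r<N$. This improves on the $m^{3/2}$ bound when $N=o(m^2)$.

\paragraph{General Action Sets.}
Without such structure, the exponent $3/2$ cannot be improved.

\begin{theorem}\label{thm:general}
There is an absolute constant $\rho>0$ with the following property. For every sufficiently large $m$, there is a family $\F$ of $m$-element subsets of $d=O(m^5)$ coordinates such that, for all $T\ge m^3$, every perturbed leader on $\F$ satisfies
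\[
 \Reg_T\ge\rho\,m^{3/2}\sqrt T.
\]
\end{theorem}

On this family, the bound of \cite{nb} is $O(m^{3/2}\sqrt{T\log m})$, and Component Hedge has regret $O(m\sqrt{T\log m})$. Both extensions are proved in Appendix~\ref{app:general}.

\section{Discussion}

The cost of learning by perturbation depends on the description of the action set. With $r$ equations, it is at most a factor of order $r^{1/4}$ above the Component Hedge guarantee. Matchings require this power, and general action sets can require $\sqrt m$.

Three questions remain. Our bounds for matchings differ by $\sqrt{\log n}$. The lower bound assumes $T\ge n^{5/2}$, and other perturbations may do better over shorter horizons. Finally, it does not cover perturbations that adapt to observed losses. It would be useful to know how little adaptation suffices for optimal regret with one assignment computation per round.

\appendix

\section{Related Work}\label{app:related}

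\subsection{Online Combinatorial Optimization}

Kalai and Vempala \cite{kv} split the regret of a perturbed leader into the size of the noise and the movement between rounds. We use their decomposition unchanged. Neu and Bart\'ok \cite{nb} bound the movement for exponential noise by shifting only the coordinates of the selected action. Abernethy et al.\ \cite{alst} interpret perturbation as smoothing, and Cohen and Hazan \cite{ch} apply Gaussian smoothing to structured actions. The latter also prove a lower bound with exponent $5/4$ for independent log-concave noise on a constructed action set.

Testing a learner on one constant and one oscillating loss sequence is the strategy of \cite{abl,ch}. Lemma~\ref{lem:tests} adapts it to arbitrary time-varying laws. The main new work in our lower bounds is to build instances that succeed against each fixed noise vector.

\subsection{Private Selection}

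Abernethy et al.\ \cite{ajlmt} develop the use of privacy-type stability in regret analysis. For top-$k$ selection \cite{dr} and spanning trees \cite{prwz}, a single perturbation can be analyzed as a sequence of private greedy choices, so composition gives a square-root dependence on the output size. Optimal matchings have no such greedy description. Hu, Nguyen, and Rahimian \cite{hnr} avoid the need for one when a single row changes. Theorem~\ref{thm:identity} gives the square-root dependence when all rows change.

\subsection{Random Linear Programs}

Dyer, Frieze, and McDiarmid \cite{dfm} condition on an optimal basis to bound the expected value of a linear program with independent costs. We use the same product structure to compare two cost distributions. Baldin and Rei\ss\ \cite{br} use a related likelihood calculation for the convex hull of a Poisson sample.

\section{Proofs of Results}

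\subsection{Relative-Entropy Identity}\label{app:identity}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
We first remove degeneracy. Choose $b'=b+A\delta$, where $\delta$ has small positive entries, so that for every basis $B$ the vector $A_B^{-1}b'$ has no zero entry, and has a negative entry whenever $A_B^{-1}b$ does. This is possible because $A$ has full row rank and there are finitely many bases. The polytope $P'=\{x\ge0:Ax=b'\}$ contains $P+\delta$ and is bounded. Its feasible bases correspond bijectively to its vertices, and each is also feasible for $P$.

For such a basis $B$ and weights $a$, define prices
\[
 p=A^\top(A_B^\top)^{-1}a_B\in\R^d.
\]
They depend only on $(B,a_B)$, and $p_e=a_e$ for $e\in B$. By linear programming duality and nondegeneracy, $B$ is optimal for $P'$ exactly when $a_e\le p_e$ for all $e\notin B$. For almost every $a$, exactly one feasible basis has this property, and we select it. Its basic solution $x^B$ for $P$ is also optimal, since every $x\in P$ satisfies
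\[
 \ip{a}{x}\le\ip{p}{x}=\ip{p}{x^B}=\ip{a}{x^B}.
\]
Thus $X_\theta$ is almost surely a fixed function of $B$.

Put $I_e=\one\{e\in B\}$ and $\Lambda_e=\exp(\theta_e-p_e)$. A coordinate in $B$ has Gumbel density $\Lambda_e\exp(-\Lambda_e)$. A coordinate outside $B$ lies below its price with probability $\exp(-\Lambda_e)$. By independence, $\nu_\theta$ has density $\prod_e\Lambda_e^{I_e}\exp(-\Lambda_e)$ with respect to counting measure on the feasible bases of $P'$ and Lebesgue measure on $a_B$. Replacing $\theta$ by $\theta+h$ multiplies $\Lambda_e$ by $\exp(h_e)$, so
\begin{equation}\label{eq:ratio}
 \log\frac{d\nu_\theta}{d\nu_{\theta+h}}
 =\sum_e\bigl((\exp(h_e)-1)\Lambda_e-h_eI_e\bigr).
\end{equation}

It remains to show that $\E\Lambda_e=\E I_e$. Condition on all weights except $a_e$. Almost surely, at most one feasible basis of $P'$ omits $e$ and satisfies the price inequalities at all coordinates other than $e$. Indeed, two such bases would both be optimal for all sufficiently negative $a_e$, contradicting almost-everywhere uniqueness by Fubini's theorem. Let $t$ be the price of $e$ under this basis, or $-\infty$ if there is none.

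If $a_e<t$, this basis is selected and $p_e=t$. If $a_e>t$, the selected basis contains $e$ and $p_e=a_e$. The variable $Y=\exp(\theta_e-a_e)$ is standard exponential. With $\lambda=\exp(\theta_e-t)\in(0,\infty]$, we have almost surely
\[
 \Lambda_e=\min\{Y,\lambda\},\qquad I_e=\one\{Y<\lambda\}.
\]
Both have conditional mean $1-\exp(-\lambda)$. Taking expectations in \eqref{eq:ratio} proves \eqref{eq:identity}.

For $h_e\in[-\eta,0]$, we have $\exp(h_e)-1-h_e\le\eta^2/2$. Since $|B|=r$, the relative entropy is at most $r\eta^2/2$. Pinsker's inequality $\TV\le\sqrt{\KL/2}$ and data processing give \eqref{eq:tv}.
\end{proof}

\subsection{Gumbel Matching}\label{app:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $x^\star$ minimize $\ip{L_T}{x}$, and define $x_t=x(L_{t-1};G/\eta)$ for $t\le T+1$. Induction on $T$, using the optimality of each $x_t$, gives
\[
 -\frac1\eta\ip{G}{x_1}+\sum_{t=1}^T\ip{\ell_t}{x_{t+1}}
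 \le\ip{L_T-G/\eta}{x_{T+1}}\le\ip{L_T-G/\eta}{x^\star}.
\]
Each action has loss in $[0,m]$. Applying \eqref{eq:tv} with $h=-\eta\ell_t$ gives $\E\ip{\ell_t}{x_t-x_{t+1}}\le m\eta\sqrt r/2$. The expected regret is therefore at most
\begin{equation}\label{eq:btl}
 \frac1\eta\,\E\Bigl[\max_{x\in\F}\ip{G}{x}-\ip{G}{x^\star}\Bigr]
 +\frac{\eta Tm\sqrt r}{2}.
\end{equation}
For matchings, bound the maximum by the sum of the row maxima. Each row maximum has the law of a standard Gumbel variable plus $\log n$, so the expectation is at most $n\log n$. With $m=n$ and $r<2n$, the bound becomes $n\log n/\eta+\eta Tn^{3/2}/\sqrt2$. Substituting $\eta$ completes the proof.
\end{proof}

\subsection{Reduction to a Fixed Perturbation}\label{app:tests}

Let $x^\circ$ be a random action, let $(c,w)$ be a random element of $[0,T/8]^d\times[-1,1]^d$, and let $1\le U\le T/16$. For a fixed $z\in\R^d$, define
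\begin{align*}
 \Gamma(z)&=\E\min\Bigl\{\max_{x\in\F}\ip{z}{x}-\ip{z}{x^\circ},\ T/2\Bigr\},\\
 J(z)&=\E\ip{w}{x(c-Uw;z)-x(c+Uw;z)}.
\end{align*}
The first quantity measures the size of $z$, and the second measures how far the leader moves in direction $w$. Adding the optimality inequalities at two values of $u$ shows that $u\mapsto\ip{w}{x(c+uw;z)}$ is nonincreasing. Both integrands are therefore nonnegative.

\begin{lemma}\label{lem:tests}
If a perturbed leader has $\Reg_T\le R$, where $R>0$, then some $z\in\R^d$ satisfies
\[
 \Gamma(z)\le12R,\qquad J(z)\le300\,UR/T.
\]
\end{lemma}

\begin{proof}
Let $H=\lceil T/2\rceil$ and $\mathcal T=\{H+2,\ldots,T\}$. Since $T\ge16$, we have $|\mathcal T|\ge T/4$. We use two random loss sequences, drawn independently of the perturbations. Each has expected regret at most $R$.

\emph{First sequence.} Choose $t_0$ uniformly from $\{1,\ldots,T\}$. The loss is zero before round $t_0$ and $\one-x^\circ$ from that round on, so $x^\circ$ has total loss zero. For $s\ge0$, put
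\[
 k_s(z)=\ip{\one-x^\circ}{x(s(\one-x^\circ);z)},\qquad
 g(s)=\max_{x\in\F}\ip{z-s(\one-x^\circ)}{x}.
\]
Then $g(s)-g(s+1)\le k_s(z)$. If the integers $k_0(z),\ldots,k_H(z)$ are all positive, their sum is at least $T/2$. If $k_s(z)=0$ for some $s\le H$, the corresponding leader is $x^\circ$, and the sum is at least $g(0)-g(s)=\max_x\ip{z}{x}-\ip{z}{x^\circ}$. The learner loses $k_{t-t_0}(Z_t)$ in round $t\ge t_0$. Hence
\begin{equation}\label{eq:test1}
 R\ge\frac1T\sum_{t\in\mathcal T}\sum_{s=0}^H\E k_s(Z_t)
 \ge\frac1T\sum_{t\in\mathcal T}\E\Gamma(Z_t).
\end{equation}

\emph{Second sequence.} Adding a multiple of $\one$ to a loss changes neither the leaders nor the regret, so we may use losses in $[-1/2,1/2]^d$. Choose $u$ uniformly from $[-U-1/2,U+1/2]$. Each of the first $H$ rounds has loss $(c+uw)/H$, which is allowed because $\|c+uw\|_\infty\le T/4$. Next choose a uniformly random parity. For each $t\in\mathcal T$ of that parity, draw an independent uniform sign $\xi_t$, and use losses $\xi_tw/2$ and $-\xi_tw/2$ in rounds $t-1$ and $t$. All remaining losses are zero.

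The total loss vector is $c+uw$. The best fixed action is thus optimal in each of the first $H$ rounds and has total loss zero afterward. The regret is at least the learner's loss after round $H$.

The first round of a pair has expected loss zero, because its action is independent of $\xi_t$. Write $f(v)=\ip{w}{x(c+vw;Z_t)}$. Averaged over $\xi_t$, the second round has loss $(f(u-1/2)-f(u+1/2))/4$. Since $f$ is nonincreasing,
\[
 \int_{-U-1/2}^{U+1/2}\bigl(f(u-\tfrac12)-f(u+\tfrac12)\bigr)\,du
 =\int_{-U-1}^{-U}f-\int_U^{U+1}f\ \ge\ f(-U)-f(U).
\]
Averaging over the parity and using $2U+1\le3U$ gives
\begin{equation}\label{eq:test2}
 R\ge\frac1{24U}\sum_{t\in\mathcal T}\E J(Z_t).
\end{equation}

For $t$ uniform in $\mathcal T$, \eqref{eq:test1} and \eqref{eq:test2} give $\E\Gamma(Z_t)\le4R$ and $\E J(Z_t)\le96UR/T$. By Markov's inequality, each claimed bound fails for $z=Z_t$ with probability at most $1/3$.
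\end{proof}

\subsection{Matchings in a Ring}

From here on, $C$ denotes an absolute constant that may change between occurrences, and $n$ is sufficiently large.

Let $k=\lfloor n/13\rfloor$. The \emph{template} is a bipartite graph with $n$ rows and $n$ columns. It has layers $K_s$, indexed modulo $2k$, with $13$ vertices each. Even layers contain rows, odd layers contain columns, and consecutive layers are completely joined. The remaining rows and columns form isolated edges.

Suppose a perfect matching has $\phi$ edges between $K_0$ and $K_1$. It then has $\phi$ edges between each $K_{2i}$ and $K_{2i+1}$, and $13-\phi$ between each $K_{2i-1}$ and $K_{2i}$. Call $\phi\in\{0,\ldots,13\}$ its \emph{flux}. For edge weights $z$, let $V_\phi(z)$ be the maximum weight of a perfect matching of flux $\phi$, and put
\[
 D(z)=V_7(z)-V_6(z).
\]
The \emph{imbalance} of a four-cycle with rows $i,i'$ and columns $j,j'$ is $|z_{ij}+z_{i'j'}-z_{ij'}-z_{i'j}|$. Subtracting \emph{potentials} means replacing each $z_{uv}$ by $z_{uv}-\alpha_u-\alpha_v$. This preserves imbalances and shifts every $V_\phi$ by the same amount.

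\begin{lemma}\label{lem:potentials}
Let $W$ be a set of vertices contained in an interval of between $2$ and $25$ consecutive layers and meeting each of them. If every four-cycle in $W$ has imbalance at most $M$, then after subtracting potentials, every edge within $W$ has absolute weight at most $2M$.
\end{lemma}

\begin{proof}
Number the layers $a,\ldots,b$ and choose $o_s\in W\cap K_s$. Join each vertex of $W\cap K_s$ to $o_{s+1}$ for $s<b$, and each vertex of $W\cap K_b$ to $o_{b-1}$. These edges form a spanning tree of $W$, so potentials can make all their weights zero.

For $a<s<b$ and $u\in W\cap K_s$ other than $o_s$, the cycle $u,o_{s+1},o_s,o_{s-1}$ has three tree edges. Its fourth edge has absolute weight at most $M$. Every remaining edge joins some $u\in K_s\setminus\{o_s\}$ to some $u'\in K_{s+1}\setminus\{o_{s+1}\}$. The cycle $u,u',o_s,o_{s+1}$ bounds its absolute weight by $2M$.
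\end{proof}

For $v\in K_s$, let $\Omega(v)$ be the union of $K_{s-12},\ldots,K_{s+12}$. The next lemma places no bound on the weights at the exceptional set $X$.

\begin{lemma}[Changing one vertex]\label{lem:local}
Suppose $z$ and $z'$ differ only on edges at a ring vertex $v$. Let $X\subseteq\Omega(v)$ contain $v$ and have at most six vertices. If every four-cycle in $\Omega(v)\setminus X$ has imbalance at most $M$, then $|D(z)-D(z')|\le CM$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:potentials} to $\Omega(v)\setminus X$, subtracting the same potentials from $z$ and $z'$. The twelve layers on each side of $v$ form six disjoint consecutive pairs, and $|X\setminus\{v\}|\le5$. Thus there are pairs $K_a,K_{a+1}$ on the left and $K_{b-1},K_b$ on the right that avoid $X$. Let $E^\circ$ be the set of edges within $K_a\cup\cdots\cup K_b$, and let $X^\circ$ be the part of $X$ in these layers. Edges of $E^\circ$ that avoid $X^\circ$ have absolute weight at most $2M$.

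Given perfect matchings $x,y$, where $x$ has flux $6$ or $7$, we construct a perfect matching $x[y]$ that agrees with $x$ outside $E^\circ$ and contains the edges of $y$ at $X^\circ$. There are at most six such prescribed edges, and their endpoints lie in $K_{a+1},\ldots,K_{b-1}$. Split each of these layers into a left part and a right part of the sizes used by $x$. Both sizes are at least six, so each prescribed endpoint can be put on the side of its edge. Keep the splits used by $x$ in $K_a$ and $K_b$. Facing parts have equal size and are completely joined, so the prescribed edges extend to perfect matchings between them. The resulting $x[y]$ has the same flux as $x$.

Now let $x$ attain $V_7(z)$ and let $y$ attain $V_6(z')$. Compare
\[
 \ip{z'}{x[y]}+\ip{z}{y[x]}\qquad\text{with}\qquad\ip{z}{x}+\ip{z'}{y}.
\]
The contributions outside $E^\circ$ agree because $z=z'$ there. The contributions of edges at $X^\circ$ agree by construction. Only a bounded number of other terms remain, each of absolute value at most $2M$. Hence $V_7(z')+V_6(z)\ge V_7(z)+V_6(z')-CM$. Exchanging $z$ and $z'$ gives the other direction.
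\end{proof}

\begin{lemma}[Approximate concavity]\label{lem:concave}
Let $M_0$ be the largest imbalance of a four-cycle in $K_{-1}\cup K_0\cup K_1$. For $0\le\phi<\psi\le13$,
\[
 V_\phi+V_\psi\le V_{\phi+1}+V_{\psi-1}+104M_0.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:potentials}, assume that all edges at $K_0$ have absolute weight at most $2M_0$. Let $x,y$ attain $V_\phi,V_\psi$. Detach the edges at $K_0$ by giving each its own copy of that endpoint. The symmetric difference of $x$ and $y$ splits into alternating cycles and alternating paths whose ends are such copies. Both ends of a path are rows, so it has even length, with one end edge in $x$ and the other in $y$.

Exchanging a component between $x$ and $y$ therefore preserves the number of edges each has at $K_0$. It changes the number of edges of $x$ between $K_0$ and $K_1$ by $-1$, $0$, or $1$. These changes sum to $\psi-\phi>0$, so some component gives $1$. Exchange that component.

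The two resulting edge sets have the same total weight as $x$ and $y$. Each covers every vertex outside $K_0$ exactly once and has $13$ edges at $K_0$. In each set, reattach these edges to distinct vertices of $K_0$. This gives perfect matchings of fluxes $\phi+1$ and $\psi-1$, and loses at most $26\cdot4M_0$ in weight.
\end{proof}

\subsection{Regret Lower Bound}\label{app:lower}

We use the spectral gap $2/n$ of the random transposition walk \cite{ds}. It states that, for a uniform permutation $\pi$, independent uniform indices $i,j$, and any real function $f$,
\begin{equation}\label{eq:poincare}
 \operatorname{Var}f(\pi)\le\frac n4\,\E\bigl(f(\pi)-f(\pi\circ(i\,j))\bigr)^2.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $\Reg_T\le R$, and set
\[
 R=\rho\,n^{5/4}\sqrt T,\qquad U=n^{-1/4}\sqrt T.
\]
The constants $C$ below do not depend on $\rho$. Since $T\ge n^{5/2}$ and $n$ is large,
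\begin{equation}\label{eq:parameters}
 R\le\rho T,\qquad U\ge1,\qquad Un\le T/\sqrt n<T/16.
\end{equation}
Embed the template in the complete bipartite graph by independent uniform labelings of its rows and columns. Let $x^\circ$ be the image of a fixed perfect matching of the template; it is a uniform permutation matrix. Let $c$ be zero on the template and $T/8$ elsewhere. Let $w$ indicate the edges between $K_{2i}$ and $K_{2i+1}$, for all $i$. A template matching $x$ of flux $\phi$ has $\ip{w}{x}=k\phi$.

Lemma~\ref{lem:tests} gives a fixed matrix $z$ with
\begin{equation}\label{eq:fixed-z}
 \Gamma(z)\le12R,\qquad J(z)\le300\rho n.
\end{equation}
We show that the first inequality contradicts the second when $\rho$ is small.

\emph{A first-moment bound on imbalances.}
Let $\beta(t)$ be the probability that a uniform four-cycle of the complete bipartite graph has imbalance greater than $t$, and put
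\[
 \kappa=\int_0^{T/2}\beta(t)\,dt.
\]
Monotonicity gives $t\beta(t)\le\kappa$ for $t\le T/2$. Regard a four-cycle as an ordered pair of rows and an ordered pair of columns. Two independent uniform four-cycles are vertex-disjoint with probability at least $1/2$. Thus a uniform disjoint pair $Q,Q'$ satisfies
\begin{equation}\label{eq:disjoint}
 \E[f(Q)f(Q')]\le2\bigl(\E f(Q)\bigr)^2\qquad\text{for every }f\ge0.
\end{equation}

For $i\le\lfloor n/2\rfloor$, consider the gain in $z$-weight from exchanging the partners of rows $2i-1$ and $2i$ in $x^\circ$. Let $Y_i$ be its positive part, truncated at $T/2$, and put $S=\sum_iY_i$. The exchanges are disjoint, so $\max_x\ip{z}{x}-\ip{z}{x^\circ}\ge S$. Each gain is symmetric, and its absolute value is the imbalance of a uniform four-cycle. Together with \eqref{eq:disjoint}, this gives
\[
 \mu:=\E S=\lfloor n/2\rfloor\kappa/2,\qquad \E S^2\le T\mu/2+2\mu^2.
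\]
For $\lambda\in[0,1]$, we have $\min\{S,T/2\}\ge\lambda S-\lambda^2S^2/(2T)$. Taking $\lambda=\min\{1,T/(4\mu)\}$ yields
\[
 \Gamma(z)\ge\lambda\mu/2=\min\{\mu/2,T/8\}.
\]
For small $\rho$, we have $12R<T/8$. Hence $\mu\le24R$ and
\begin{equation}\label{eq:kappa}
 \kappa\le CR/n=C\rho\,U\sqrt n.
\end{equation}

\emph{A variance bound for the middle fluxes.}
Let $\bar D$ be $D$ clipped to $[-T/2,T/2]$, viewed as a function of the two labelings. The reflection $K_s\mapsto K_{-s}$ preserves the sides of the template and sends flux $\phi$ to $13-\phi$. Therefore $\E\bar D=0$.

Fix two template vertices $v,v'$ on the same side, and consider exchanging their labels. If $v$ is in the ring, let $M_v$ be the maximum, over pairs of vertex-disjoint four-cycles in $\Omega(v)\setminus\{v,v'\}$, of the smaller of their two imbalances. Otherwise put $M_v=0$. Define $M_{v'}$ in the same way.

For $v$ in the ring, form $X$ from $\{v,v'\}\cap\Omega(v)$ and a four-cycle of largest imbalance in $\Omega(v)\setminus\{v,v'\}$. Then $|X|\le6$, and every four-cycle in $\Omega(v)\setminus X$ has imbalance at most $M_v$. This remains true whatever the weights at $v$ and $v'$ are. We may therefore change the weights first at $v$ and then at $v'$, applying Lemma~\ref{lem:local} each time. Weights on isolated edges do not affect $D$. It follows that the exchange changes $\bar D$ by at most
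\[
 C\bigl(\min\{M_v,T/2\}+\min\{M_{v'},T/2\}\bigr).
\]
There are boundedly many four-cycles in $\Omega(v)$, so \eqref{eq:disjoint} gives $\Pr[M_v>t]\le C\beta(t)^2$. Consequently,
\[
 \E\min\{M_v,T/2\}^2\le C\int_0^{T/2}t\beta(t)^2\,dt\le C\kappa^2.
\]
The variance of a function of two independent labelings is at most the sum of its two expected conditional variances. Applying \eqref{eq:poincare} to each, and then \eqref{eq:kappa}, gives
\begin{equation}\label{eq:variance}
 \E\bar D^2\le Cn\kappa^2\le C\rho^2(Un)^2.
\end{equation}

\emph{Movement of the leader.}
We have $k\ge n/14$ and $Uk<T/16$. By \eqref{eq:variance}, the bound $\beta(t)\le\kappa/t$, and \eqref{eq:fixed-z}, respectively,
\begin{align*}
 \Pr[\,|D|\ge Uk/2\,]&\le C\rho^2,\\
 \Pr[\,104M_0>Uk/2\,]&\le C\kappa/(Uk)\le C\rho,\\
 \Pr\bigl[\max_x\ip{z}{x}-\ip{z}{x^\circ}>T/16\bigr]&\le16\Gamma(z)/T\le192\rho.
\end{align*}
For small $\rho$, none of these events occurs with probability at least $1/2$. Fix such a labeling.

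Under either objective $c\pm Uw-z$, a matching that leaves the template costs more than $x^\circ$ by at least $T/8-Un-T/16>0$. Both leaders therefore lie in the template. Lemma~\ref{lem:concave}, applied with $\phi=6$ and with $\psi=7$, gives
\[
 V_\psi-V_{\psi-1}<Uk\quad(\psi\ge7),\qquad
 V_\phi-V_{\phi+1}<Uk\quad(\phi\le6).
\]
The flux of $x(c+Uw;z)$ maximizes $V_\phi-Uk\phi$, so it is at most $6$. The flux of $x(c-Uw;z)$ maximizes $V_\phi+Uk\phi$, so it is at least $7$. The integrand of $J(z)$ is thus at least $k$ for these labelings, and it is nonnegative for all others. Hence $J(z)\ge n/28$, contradicting \eqref{eq:fixed-z} for sufficiently small $\rho$.
\end{proof}

\section{Generalizations to Other Action Sets}\label{app:general}

\subsection{Upper Bound for Polytopes with Few Equations}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
After deleting redundant equations, \eqref{eq:btl} applies. For every action $x$ and every $t$,
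\[
 \ip{G}{x}\le mt+\sum_e(G_e-t)_+,\qquad \E(G_e-t)_+\le\exp(-t).
\]
Take $t=\log(d/m)$. Since $\E G_e>0$, the regret is at most $m\log(ed/m)/\eta+\eta Tm\sqrt r/2$. Minimizing over $\eta$ proves the claim.
\end{proof}

\subsection{Lower Bound for General Action Sets}

We build many pairs of subfamilies whose best perturbed values are unusually close. Each subfamily has $2^j$ random candidates at level $j$, and the adversary charges a cost proportional to $j$. This imitates a separate Gumbel variable for each candidate, so the best value is close to the logarithm of a concentrated average.

Let $m$ be sufficiently large, $k=m-2$, and $N=100(5000m^2)^2$. A random \emph{gadget} has pools
\[
 A_1,\ldots,A_k,\qquad B_1,\ldots,B_k,\qquad P_0,\ldots,P_{3m},
\]
each a list of $1000m$ independent uniform elements of $[N]$. For each level $j\in\{0,\ldots,3m\}$, it has $2^j$ \emph{$A$-candidates}. Each independently takes one uniform entry from every $A_i$ and one from $P_j$. The $B$-candidates are drawn in the same way, using the pools $B_i$. The gadget is \emph{proper} if all its pool entries, of which there are at most $5000m^2$, are distinct.

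For $z\in\R^N$ and $\tau>0$, the \emph{value} of a level-$j$ candidate is the sum of $z$ over its entries, minus $\tau j$. Let $W_A$ and $W_B$ be the largest values on the two sides. The gadget is \emph{balanced} for $(z,\tau)$ if it is proper and $|W_A-W_B|\le20\tau$. Write $z_{(i)}$ for the $i$th largest coordinate of $z$, and call $(z,\tau)$ \emph{admissible} if $z_{(m)}-z_{(N/2)}\le\tau$.

\begin{lemma}\label{lem:gadgets}
There is a nonempty list of $O(m^5)$ proper gadgets such that, for every admissible $(z,\tau)$, at least half are balanced.
\end{lemma}

\begin{proof}
First fix an admissible pair. All candidates have $m-1$ entries, so by scaling and translating we may assume that $\tau=1$ and $z_{(m)}=0$. Fewer than $m$ coordinates are positive, and at least half are at least $-1$. Put $\omega_a=2^{\min\{z_a,0\}}$. Its mean $\bar\omega$ over $[N]$ lies in $[1/4,1]$, and its variance is at most $\bar\omega-\bar\omega^2\le3\bar\omega^2$.

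Let $\Psi_A$ be the product, over $i$, of the average of $\omega$ on $A_i$, and define $\Psi_B$ likewise. Each has mean $\bar\omega^k$ and variance at most
\[
 \bigl((1+3/(1000m))^k-1\bigr)\bar\omega^{2k}\le0.004\,\bar\omega^{2k}.
\]
A union bound, Hoeffding's inequality, and Chebyshev's inequality, respectively, show that the following conditions fail with probabilities at most $0.01$, $0.01$, and $0.04$:
\begin{enumerate}
\item The gadget is proper and no pool entry has $z_a>0$.
\item In each $P_j$, at least a quarter of the entries have $z_a\ge-1$.
\item Both $\Psi_A$ and $\Psi_B$ lie in $[\bar\omega^k/2,\,3\bar\omega^k/2]$.
\end{enumerate}
Fix pools satisfying all three. Let $Y\le0$ be the sum of $z$ over one uniform entry from each $A_i$, so that $\E2^Y=\Psi_A$. Put $t=k\log_2\bar\omega\in[-2k,0]$. For every real $s$,
\[
 2^s-1\le\sum_{0\le j\le s}2^j\le2^{s+1}.
\]
The expected number of $A$-candidates of value at least $t+10$ is therefore at most $\E2^{Y-t-9}<0.003$. Since $Y-t+9\le2k+9\le3m$, the expected number of value at least $t-10$ is at least
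\[
 \frac14\,\E\sum_{0\le j\le Y-t+9}2^j\ge\frac{2^8-1}{4}>60.
\]
The candidates are independent, so there is no such candidate with probability at most $\exp(-60)$. The same bounds hold for the $B$-candidates. Thus a random gadget is balanced with probability at least $0.9$.

We now make this simultaneous over $(z,\tau)$. The inequality of Vapnik and Chervonenkis \cite{vc} states the following for $S\ge32$ independent samples. If a class of events induces at most $\Pi$ subsets on any $2S$ points, then all empirical frequencies are within $1/4$ of their probabilities, except with probability at most $4\Pi\exp(-S/128)$.

For a fixed gadget, balance is determined by the signs of at most $2^{6m+3}$ linear forms in $(z,\tau)$, two for each pair of opposite candidates. Any $q$ linear forms on $\R^{N+1}$ have at most $(2q+1)^{N+1}$ sign patterns. We may therefore take $\Pi=(2^{6m+6}S)^{N+1}$. For $S=2000mN$ and large $m$, we have $\log\Pi\le10mN$, and the failure probability is less than one. Choose a successful sample and discard its improper gadgets. This can only increase the balanced fraction.
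\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Number the gadgets of Lemma~\ref{lem:gadgets} by $1,\ldots,S$. The coordinates are $[N]$ together with $S+1$ additional \emph{markers}, numbered $0,\ldots,S$. An action consists either of marker $0$ and any $m-1$ elements of $[N]$, or of a marker $s\ge1$ and a candidate of gadget $s$. Every action has $m$ elements, and $d=O(m^5)$.

Suppose that $\Reg_T\le R$, and set
\[
 R=\rho\,m^{3/2}\sqrt T,\qquad \tau=200R/m,\qquad U=\sqrt{T/m}.
\]
Since $T\ge m^3$, we have $R\le\rho T$, $U\ge1$, and $2Um\le2T/m<T/16$.

Let $y_s$ be the action formed from marker $s$ and the level-zero $A$-candidate of gadget $s$. With probability $1/2$, let $x^\circ$ be a uniform action with marker $0$. Otherwise let it be $y_s$ for a uniform $s\ge1$.

To define $(c,w)$, choose a uniform gadget $s$. Let $c$ equal $T/8$ on all other markers, $\tau j$ on the pool $P_j$ of this gadget, and zero elsewhere. For small $\rho$, we have $3m\tau=600R\le T/8$, as required. Let $w$ equal $1$ on its pools $A_i$, $-1$ on its pools $B_i$, and zero elsewhere. Lemma~\ref{lem:tests} gives $z$ with
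\[
 \Gamma(z)\le12R,\qquad J(z)\le300\rho m.
\]

We first check admissibility. Let $g=z_{(m)}-z_{(N/2)}$, with ranks taken within $[N]$. With probability at least $1/2$, a uniform $(m-1)$-subset contains at least $(m-1)/2$ of the $N/2$ lowest coordinates. Replacing these by unused coordinates among the $m$ highest gains at least $g$ each. Hence
\[
 \Gamma(z)\ge\tfrac14\min\{(m-1)g/2,\ T/2\}.
\]
Since $12R<T/8$, it follows that $g\le96R/(m-1)\le\tau$. At least half of the gadgets are therefore balanced.

The fraction of gadgets with $\max_x\ip{z}{x}-\ip{z}{y_s}>T/16$ is at most $32\Gamma(z)/T\le384\rho\le1/4$. Thus at least a quarter of the gadgets are balanced and have no such gap. Fix one of them. Under either objective $c\pm Uw-z$, an action with another marker costs more than $y_s$ by at least $T/8-T/16-2Um>0$. Both leaders are consequently candidates of gadget $s$.

For small $\rho$,
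\[
 |W_A-W_B|\le20\tau=4000\rho\,Um<2Uk.
\]
The leader for $c-Uw$ is therefore an $A$-candidate, and the leader for $c+Uw$ is a $B$-candidate. Their inner products with $w$ differ by $2k$. Hence $J(z)\ge k/2$, which contradicts $J(z)\le300\rho m$ for sufficiently small $\rho$.
\end{proof}

\end{document}
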